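# Separate versus Shared Decision Trees for Distributed Decision Tables: The Exponent of the Gap Is 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decisions for a tuple of decision tables can be found by one shared decision tree, or by separate trees, each of which is fixed in advance and uses only the attributes of its own table. This paper compares the two options when the separate trees are designed together and an attribute computed by several of them is counted once. For tables with $N$ rows in total, a polynomial-time greedy algorithm constructs separate trees whose worst-case cost is at most $5N^{2/3}$ times the minimum depth of a shared tree. The exponent $2/3$ cannot be lowered, even for binary tables with two rows each. We construct such tables for which a shared tree has depth $N^{o(1)}$, while any separate trees have cost at least $N^{2/3-o(1)}$. Bounds for approximate trees are also obtained.

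**Keywords:** Distributed Data · Shared Decision Tree · Decision Forest · Greedy Algorithm · Lower Bound.

## 1 Introduction

The depth of a decision tree is the number of attribute values that it computes in the worst case. This parameter has been studied in detail for a single Boolean function [4] and for a single decision table [9].

In the multi-agent setting of [11, 13], each of $n$ agents has its own decision table, and the attribute sets of the tables may overlap. Ostonov, Moshkov, and Zielosko [11] name two ways to serve the agents: to run a separate tree for every table, or to run one shared tree. They study the second way, show that a shared tree may need exponentially many nodes, and bound the depth of a greedy shared tree.

We ask how much is gained by sharing. To make the comparison fair, we design the separate trees with knowledge of all tables, and we store computed values so that no attribute is paid for twice. Under these rules, sharing gains nothing on either of the two families of examples in [11].

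In general, the largest possible gain is a factor of $N^{2/3-o(1)}$, where $N$ is the total number of rows. A greedy algorithm always comes within a factor of $5N^{2/3}$ of the best shared tree. Conversely, there are binary tables for which the greedy shared tree of [11] has depth $N^{o(1)}$, while any separate trees compute at least $N^{2/3-o(1)}$ attributes on some input. The lower bound is combinatorial and needs no complexity assumption. For approximate trees with accuracy $\alpha$, the depth bound in [11] grows as $\ln(1/\alpha)$. The corresponding bound for separate trees grows as $\alpha^{-2}$, and we show that this exponent is also optimal.

The closest earlier result known to us concerns universal set cover. There, each of $n$ elements is assigned a covering set before it is known which elements will be requested. Jia et al. [8] proved that the resulting loss, relative to an optimal cover of the requested elements, is $O(\sqrt{n\log n})$ and can be $\Omega(\sqrt n)$. In our problem, the agents must themselves compute attributes to learn whether their rows match the input, and the exponent turns out to be larger than $1/2$.

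Counting each attribute once is the cost model used for decision forests by Nan et al. [10]. Drucker [5] described the savings that are possible when several Boolean functions are computed by one tree. Greedy covering with adversarial answers was analyzed by Guillory and Bilmes [7], and the value of adaptivity in stochastic covering was studied in [1, 6]. To our knowledge, the gap considered here has not been determined before.

Section 2 fixes the notation, and Sect. 3 proves three lemmas. Section 4 presents the algorithm and the main theorems. Section 5 constructs the tables for the lower bound, and Sect. 6 lists the questions that remain.

## 2 Main Notions

This section recalls the notions from [11] and defines forests of separate trees.

Fix $k\ge 2$ and let $E_k=\{0,\dots,k-1\}$. A ($k$-valued) *decision table* $U$ has pairwise different rows with entries from $E_k$, and every row carries a decision. The columns are named by different attributes, which form the set $At(U)$. Let $R(U)$ be the number of unordered pairs of rows with different decisions. The table is *degenerate* if $R(U)=0$.

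A *distributed decision table* is a tuple $\mathcal U=(U_1,\dots,U_n)$ of decision tables. We write $At(\mathcal U)=\bigcup_j At(U_j)$ and $R(\mathcal U)=\sum_j R(U_j)$, and call $\mathcal U$ *degenerate* if $R(\mathcal U)=0$. The total number of rows in $U_1,\dots,U_n$ is denoted by $N(\mathcal U)$. An *input* $\bar\sigma$ assigns a value from $E_k$ to every attribute of $At(\mathcal U)$.

Let $\beta$ be a word whose letters are pairs $(g,\sigma)$ with $g\in At(\mathcal U)$ and $\sigma\in E_k$. If $g\in At(U_j)$, the letter $(g,\sigma)$ deletes the rows of $U_j$ whose entry in the column $g$ is not $\sigma$. Otherwise it deletes no rows of $U_j$. The rows that survive all letters of $\beta$ form the table $U_j\beta$, and $\mathcal U\beta=(U_1\beta,\dots,U_n\beta)$.

In a *decision tree over* $\mathcal U$, every working node computes an attribute from $At(\mathcal U)$ and has one outgoing edge for each value. The path to a terminal node $v$ thus spells a word $\beta(v)$. For each $j$, the node $v$ returns the most common decision of $U_j\beta(v)$, or reports that this table is empty.

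Let $0\le\alpha<1$. The tree is a *shared $\alpha$-decision tree* if $R(\mathcal U\beta(v))\le\alpha R(\mathcal U)$ for all terminal nodes $v$. The depth of a tree $\Gamma$ is denoted by $d(\Gamma)$, and the minimum depth of a shared $\alpha$-decision tree by $d_\alpha(\mathcal U)$.

Let $D(\mathcal U)$ be the least number $D$ such that every input agrees with some word $\beta$ of length at most $D$ for which $\mathcal U\beta$ is degenerate. The paths of a shared $0$-decision tree provide such words. Hence $1\le D(\mathcal U)\le d_0(\mathcal U)$ for nondegenerate $\mathcal U$.

The *greedy shared tree* $\mathcal W_\alpha(\mathcal U)$ stops at a word $\beta$ if $R(\mathcal U\beta)\le\alpha R(\mathcal U)$. Otherwise it computes the first attribute $g$ that minimizes $\max_\sigma R(\mathcal U\beta(g,\sigma))$. By Theorem 1 of [11], its depth is at most $D(\mathcal U)\ln\frac1\alpha+1$ for nondegenerate $\mathcal U$ and $0<\alpha<1$.

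We now turn to separate trees. A *forest* for $\mathcal U$ is a tuple $F=(\Gamma_1,\dots,\Gamma_n)$, where $\Gamma_j$ is a decision tree over the single table $U_j$. In particular, $\Gamma_j$ uses only attributes from $At(U_j)$. Let $\beta_j(\bar\sigma)$ be the word of the path that $\Gamma_j$ follows on the input $\bar\sigma$. We call $F$ an *$\alpha$-forest* if

$$\sum_{j=1}^n R(U_j\beta_j(\bar\sigma))\le\alpha R(\mathcal U)\quad\text{for every input }\bar\sigma .$$

This holds, for example, if each $\Gamma_j$ is an $\alpha$-decision tree for $U_j$.

The *cost* of $F$ is the maximum, over all inputs $\bar\sigma$, of the number of different attributes in the words $\beta_1(\bar\sigma),\dots,\beta_n(\bar\sigma)$. The minimum cost of an $\alpha$-forest is denoted by $s_\alpha(\mathcal U)$.

Running the trees of a forest one after another and reusing known values gives a shared tree. Therefore $d_\alpha(\mathcal U)\le s_\alpha(\mathcal U)$. Equality holds if all tables have the same attributes, since every agent can then use a copy of an optimal shared tree. This covers the point color tables of [11]. Equality also holds for the one-column tables in Example 1 of [11], where both numbers are $\lceil(1-\alpha)n\rceil$. The following example, modeled on universal set cover, shows that $s_0$ can nevertheless be exponential in $d_0$.

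**Example 1.** Let $t\ge1$. Take attributes $g_{r,j}$ for $1\le r\le t$ and $j\in E_k$, and an attribute $f_y$ for every matrix $y=(y_{r,j})\in E_k^{t\times k}$. For $u,v\in E_k^t$, say that $y$ *fits* $(u,v)$ if $y_{r,u_r}=v_r$ for all $r$.

The table $U_{u,v}$ has two rows with different decisions. For each $r$, it has the column $g_{r,u_r}$, in which both entries are $v_r$. For each $y$ that fits $(u,v)$, it has the column $f_y$, with entry $0$ in the first row and $1$ in the second. Let $\mathcal U$ consist of these $k^{2t}$ tables.

A shared tree can compute all $g_{r,j}$, obtain a matrix $y$, and then compute $f_y$. Hence $d_0(\mathcal U)\le kt+1$.

In a $0$-forest, the tree for $U_{u,v}$ must compute some attribute $f_{y(u,v)}$ when it is run on the first row. Give the attributes $g_{r,j}$ the values of a uniformly random matrix $z$, and set all $f_y$ to $0$. With probability $k^{-t}$, the matrix $z$ fits $(u,v)$, and then $f_{y(u,v)}$ is computed. Let $M_{u,v}$ be the number of pairs fitted by both $z$ and $y(u,v)$. The number of different computed attributes is at least the sum of $1/M_{u,v}$ over the pairs fitted by $z$. Given that $z$ fits $(u,v)$, the expectation of $M_{u,v}$ is $(1+\frac{k-1}{k})^t$. Jensen's inequality gives

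$$s_0(\mathcal U)\ge\Big(\frac{k^2}{2k-1}\Big)^t\ge\Big(\frac43\Big)^t .$$

As a power of $N(\mathcal U)=2k^{2t}$, the first bound has an exponent that tends to $1/2$ as $k$ grows.

Our aim is to find the growth of the function

$$\rho(N)=\max\Big\{\frac{s_0(\mathcal U)}{d_0(\mathcal U)}:\ \mathcal U\text{ is nondegenerate and }N(\mathcal U)\le N\Big\}.$$

## 3 Auxiliary Statements

The first lemma of this section is used for the upper bounds, and the other two for the lower bound.

An attribute $g$ *separates* two rows of $\mathcal U$, possibly from different tables, if both rows have an entry in the column $g$ and these entries differ. Let $G\subseteq At(\mathcal U)$. We denote by $P(G)$ the number of unordered pairs of rows that no attribute from $G$ separates.

A *rival* of a row $r$ is a row of the same table that has another decision and is not separated from $r$ by any attribute from $G$. Let $a_G(r)$ be the number of rivals of $r$, and put

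$$\Phi(G)=\sum_r H(a_G(r)),\qquad\text{where } H(a)=1+\tfrac12+\dots+\tfrac1a\text{ and }H(0)=0 .$$

Neither $P(G)$ nor $\Phi(G)$ increases when $G$ grows.

For an input $\bar\sigma$, let $\beta$ be the word that lists the values of the attributes from $G$ in $\bar\sigma$. A row is *active* if it belongs to a nondegenerate table $U_j\beta$. The number of active rows is denoted by $h(G,\bar\sigma)$.

**Lemma 1.** *Let $\mathcal U$ be nondegenerate, $\tau>0$, and $h(G,\bar\sigma)\ge2D(\mathcal U)\tau$. Then some attribute $g$ satisfies*

$$P(G)-P(G\cup\{g\})\ge\tau^2/2\qquad\text{or}\qquad\Phi(G)-\Phi(G\cup\{g\})\ge\tau. \tag{1}$$

*Proof.* Every active row $r$ has a rival. For each rival $r'$ of $r$, give the ordered pair $(r,r')$ the weight $1/a_G(r)$. The pairs with first row $r$ have total weight $1$, so all pairs have total weight $h(G,\bar\sigma)$.

For an attribute $g$, let $\gamma_g$ be a most frequent entry of the active rows in the column $g$. If no active row has this column, choose $\gamma_g$ arbitrarily. Let $b_g$ be the number of active rows that have an entry other than $\gamma_g$ in this column. Let $e_g$ be the total weight of the pairs that $g$ separates.

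As in the analysis of greedy trees in [9, 11], we apply the definition of $D(\mathcal U)$ to the input formed by the values $\gamma_g$. We obtain a set $T$ of at most $D(\mathcal U)$ attributes such that the letters $(g,\gamma_g)$, $g\in T$, make $\mathcal U$ degenerate. For every weighted pair $(r,r')$, one of these letters deletes $r$ or $r'$. So, for some $g\in T$, either $r$ is counted in $b_g$, or $g$ separates $r$ and $r'$. It follows that

$$2D(\mathcal U)\tau\le h(G,\bar\sigma)\le\sum_{g\in T}(b_g+e_g).$$

Hence $b_g\ge\tau$ or $e_g\ge\tau$ for some $g\in T$.

Suppose that $b_g\ge\tau$. Let $n_\delta$ be the number of active rows with entry $\delta$ in the column $g$. An active row with entry $\delta\ne\gamma_g$ is separated by $g$ from $n_{\gamma_g}+b_g-n_\delta\ge b_g$ active rows. So $g$ separates at least $b_g^2/2$ pairs of active rows. No attribute from $G$ separates two active rows, because all of them agree with $\bar\sigma$ on $G$. This gives the first inequality in (1).

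Suppose that $e_g\ge\tau$. If $g$ separates an active row from $b$ of its $a$ rivals, then the term of this row in $\Phi$ decreases by $H(a)-H(a-b)\ge b/a$. Summing over the active rows shows that $\Phi$ decreases by at least $e_g$. □

**Lemma 2.** *Let $\mathcal U$ be nondegenerate and $\Delta>1$. Suppose that for every word $\beta$ with $R(\mathcal U\beta)>0$ there is an attribute $g$ such that $R(\mathcal U\beta(g,\sigma))\le(1-1/\Delta)R(\mathcal U\beta)$ for all $\sigma\in E_k$. Then $d(\mathcal W_0(\mathcal U))\le\Delta\ln R(\mathcal U)+1$.*

*Proof.* If a working node of $\mathcal W_0(\mathcal U)$ is reached by a word $\beta$ of length $r$, then $1\le R(\mathcal U\beta)\le e^{-r/\Delta}R(\mathcal U)$. Hence $r\le\Delta\ln R(\mathcal U)$. □

Let $p\ge3$ be a prime and $w=\lceil30\ln p\rceil$. Consider triples $(\xi,\eta_1,\eta_2)$ and $(\xi',\eta_1',\eta_2')$ from $\mathbb Z_p^3$ with $\xi\ne\xi'$. For $i\in\{1,2\}$, their *$i$-slope* is $(\eta_i-\eta_i')/(\xi-\xi')\in\mathbb Z_p$.

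**Lemma 3.** *There are sets $S_1,S_2\subseteq\mathbb Z_p$, each of size at least $p/2$, with the following property. Let $I\subseteq\{1,2\}$ be nonempty. Let $w$ triples have pairwise different first coordinates and, for each $i\in I$, let their $\binom w2$ $i$-slopes be pairwise different. Then there are two of these triples whose $i$-slope lies outside $S_i$ for every $i\in I$.*

*Proof.* Choose $S_1$ and $S_2$ independently and uniformly among all subsets of $\mathbb Z_p$. Since $p$ is odd, both have size at least $p/2$ with probability $1/4$.

Fix $I$ and the triples. Each pair of triples has the required property with probability at least $1/4$. These events are independent, because the slopes are pairwise different. Since $w-1\ge28\ln p$ and $14\ln\frac43>4$, we have $(3/4)^{(w-1)/2}\le p^{-4}$. So the property fails for some choice of $I$ and the triples with probability at most

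$$3p^{3w}(3/4)^{w(w-1)/2}\le3p^{-w}<1/4 .\qquad\square$$

## 4 Main Results

We begin with a greedy algorithm that has a parameter $\tau>0$. It selects a set $G$ of attributes that the agents compute first. Its main feature is that it counts pairs of rows from *different* tables, which play no role in $R(\mathcal U)$. Two separated rows cannot both match an input, so separating such pairs limits the number of rows left for the agents to handle on their own.

**Algorithm $\mathcal F_\tau$**

*Step 1.* Start with $G=\emptyset$.

*Step 2.* While some attribute $g$ satisfies (1), add the first such attribute to $G$.

*Step 3.* For $j=1,\dots,n$, construct $\Gamma_j$ from the root down. A node with the word $\beta$ is terminal if $U_j\beta$ is degenerate. Otherwise it computes the first attribute of $G\cap At(U_j)$ that does not occur in $\beta$. If there is no such attribute, it computes the first attribute whose column in $U_j\beta$ is not constant.

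*Note 1.* No attribute repeats on a path of $\Gamma_j$, and the working nodes of the same depth correspond to disjoint nonempty sets of rows. So the number of working nodes of $\Gamma_j$ is at most the number of entries of $U_j$. Unlike a shared tree, this forest can always be written out in full.

**Theorem 1.** *Let $\mathcal U$ be a nondegenerate distributed decision table, $N=N(\mathcal U)$, and $D=D(\mathcal U)$.*

*(a) For every $\tau>0$, the algorithm $\mathcal F_\tau$ constructs a $0$-forest of cost at most*

$$\frac{N^2}{\tau^2}+\frac{N(1+\ln N)}{\tau}+2D\tau .$$

*(b) If $0<\alpha<1$, then $s_\alpha(\mathcal U)\le6D^2/\alpha^2$.*

*Proof.* (a) The result is a $0$-forest, since the trees stop only at degenerate tables. Every attribute added in Step 2 decreases $P$ by at least $\tau^2/2$ or decreases $\Phi$ by at least $\tau$. Since $P(\emptyset)\le N^2/2$, the final set $G$ satisfies

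$$|G|\le N^2/\tau^2+\Phi(\emptyset)/\tau. \tag{2}$$

Here $\Phi(\emptyset)\le N(1+\ln N)$. When Step 2 ends, Lemma 1 gives

$$h(G,\bar\sigma)<2D\tau\quad\text{for every input }\bar\sigma. \tag{3}$$

The tree $\Gamma_j$ computes an attribute outside $G$ only when it has computed all of $G\cap At(U_j)$ and its table is still nondegenerate. All remaining rows are then active, and each further attribute deletes at least one of them. So the forest computes at most $|G|+h(G,\bar\sigma)$ different attributes on $\bar\sigma$.

(b) Let $R=R(\mathcal U)$. For each of the $R$ pairs of rows counted in $R(\mathcal U)$, take the table that consists of these two rows. These tables form a distributed table $\mathcal V$ with $R(\mathcal V\beta)=R(\mathcal U\beta)$ for every word $\beta$. In particular, $D(\mathcal V)=D$. The table $\mathcal V$ has $2R$ rows, and $\Phi(\emptyset)=2R$ for it.

Apply Steps 1 and 2 to $\mathcal V$ with $\tau=\alpha R/D$. By (2),

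$$|G|\le4D^2/\alpha^2+2D/\alpha\le6D^2/\alpha^2 .$$

If $\beta$ lists the values of $G$ in some input, then $\mathcal V$ has $2R(\mathcal U\beta)$ active rows. By (3), $R(\mathcal U\beta)<\alpha R$. Hence we obtain an $\alpha$-forest by letting each $\Gamma_j$ compute all attributes of $G\cap At(U_j)$. □

**Corollary 1.** *Let $\mathcal U$ be nondegenerate and $N=N(\mathcal U)$. Then $s_0(\mathcal U)\le5(D(\mathcal U)N)^{2/3}$. For $\tau=N^{2/3}$, the algorithm $\mathcal F_\tau$ runs in polynomial time and constructs a $0$-forest of cost at most $5N^{2/3}d_0(\mathcal U)$.*

*Proof.* We use Theorem 1(a) and the inequality $1+\ln N\le2N^{1/3}$. The choice $\tau=N^{2/3}D(\mathcal U)^{-1/3}$ gives the first bound. The choice $\tau=N^{2/3}$ gives cost at most $(3+2D(\mathcal U))N^{2/3}\le5N^{2/3}d_0(\mathcal U)$. For this $\tau$, the inequalities (1) can be checked in rational arithmetic after cubing. Step 3 takes polynomial time by Note 1. □

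The next theorem shows that the exponent $2/3$ of $N$ and the exponent $2$ of $1/\alpha$ are optimal. It is proved in Sect. 5.

**Theorem 2.** *Let $p\ge3$ be a prime, $t\ge1$ an integer, $q=p^t$, $w=\lceil30\ln p\rceil$, and $\Delta=2p^3(2w^3)^{3t}$. There is a distributed decision table $\mathcal U_{p,t}$ that consists of $q^3$ nondegenerate two-row tables with entries $0$ and $1$, has $q^{O(1)}$ attributes, and satisfies:*

*(a) $d(\mathcal W_0(\mathcal U_{p,t}))\le3\Delta\ln q+1$;*

*(b) $s_\alpha(\mathcal U_{p,t})\ge q^2/2^{t+4}$ whenever $0\le\alpha<1/(4q)$.*

**Corollary 2.** *As $N\to\infty$,*

$$N^{2/3}\exp\big(-O(\sqrt{\ln N\ln\ln N})\big)\le\rho(N)\le5N^{2/3}.$$

*Proof.* The upper bound follows from Corollary 1. For the lower bound, put $\Lambda=\sqrt{\ln N\ln\ln N}$ and $t=\lceil\sqrt{\ln N/\ln\ln N}\,\rceil$. Let $p$ be the largest prime not exceeding $(N/2)^{1/(3t)}$. For large $N$ we have $p\ge3$, and Bertrand's postulate gives

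$$2^{-t}(N/2)^{1/3}\le q\le(N/2)^{1/3}.$$

So $\mathcal U_{p,t}$ has at most $N$ rows. Since $\ln p\le\Lambda$ and $t\ln(2w^3)=O(\Lambda)$, we have $\ln\Delta=O(\Lambda)$. Theorem 2 now gives

$$d_0(\mathcal U_{p,t})\le d(\mathcal W_0(\mathcal U_{p,t}))\le e^{O(\Lambda)},\qquad s_\alpha(\mathcal U_{p,t})\ge N^{2/3}e^{-O(\Lambda)} \tag{4}$$

for $0\le\alpha<1/(4q)$. It remains to take $\alpha=0$. □

**Corollary 3.** *For every sufficiently small $\alpha>0$, there is a distributed decision table $\mathcal U$ with entries $0$ and $1$ such that $D(\mathcal U)\le d_0(\mathcal U)\le(1/\alpha)^{o(1)}$ and $s_\alpha(\mathcal U)\ge(1/\alpha)^{2-o(1)}$ as $\alpha\to0$.*

*Proof.* Apply (4) with $N=\lfloor2(5\alpha)^{-3}\rfloor$. Then $q\le1/(5\alpha)$, so $\alpha<1/(4q)$. □

## 5 Points and Planes Modulo a Prime Power

In this section, we construct the table $\mathcal U_{p,t}$ and prove Theorem 2.

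The agents will be the $q^3$ points of a three-dimensional space. Every large set of points will have two large parts that one attribute tells apart, which makes the shared tree shallow. Each hard input will correspond to a plane with $q^2$ points. The attributes that split a given plane will be rare, and an agent does not know which plane through its point is the relevant one. Planes of a second type will make it expensive to try many such attributes.

The first of these properties is a form of the strong Erdős–Hajnal property, known for semi-algebraic relations from [2]. Restricting the slopes through their digits is in the spirit of the constructions of Behrend [3] and of Ruzsa and Szemerédi [12]. The proofs below do not use the results of these papers.

Let $V=\mathbb Z_q^3$, and write its points as $z=(x,y_1,y_2)$. Fix the sets $S_1,S_2$ from Lemma 3. A *box* is a subset of $V$ of the form

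$$X=\{z:\ x\equiv x_0\ (\mathrm{mod}\ p^{l}),\quad y_i\equiv a_ix+c_i\ (\mathrm{mod}\ p^{l_i})\ \text{ for } i=1,2\},$$

where $x_0,a_i,c_i$ are integers and $l,l_1,l_2\in\{0,\dots,t\}$. Its *rank* is $l+l_1+l_2$. The rank depends only on the set $X$, because $|X|=p^{3t-l-l_1-l_2}$.

For each box, we fix one description in which

$$0\le a_i<p^{l_i-l}\quad\text{whenever } l_i\ge l. \tag{5}$$

This is possible because $p^{l_i-l}x$ is constant modulo $p^{l_i}$ when $x\equiv x_0\pmod{p^l}$. So we can reduce $a_i$ modulo $p^{l_i-l}$ and adjust $c_i$.

A point of $X$ has *next digits* $\xi,\eta_1,\eta_2\in\mathbb Z_p$, defined by

$$x\equiv x_0+\xi p^{l}\pmod{p^{l+1}},\qquad y_i\equiv a_ix+c_i+\eta_ip^{l_i}\pmod{p^{l_i+1}}.$$

If $l=t$, we put $\xi=0$ instead, and if $l_i=t$, we put $\eta_i=0$. The points with the same triple $(\xi,\eta_1,\eta_2)$ form a *cell* of $X$. By the $i$-slope of two cells we mean the $i$-slope of their triples. Let

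$$I(X)=\{i\in\{1,2\}:\ l\le l_i<t\}.$$

A *cut* is a triple $\theta=(X,A,B)$, where $A$ and $B$ are different cells of a box $X$ such that:

- if $l<t$, then $A$ and $B$ have different digits $\xi$;
- if $l_i<t$, then $A$ and $B$ have different digits $\eta_i$;
- if $i\in I(X)$, then the $i$-slope of $A$ and $B$ lies outside $S_i$.

**Lemma 4.** *For every set $C\subseteq V$ with $|C|>\Delta$, there is a cut $(X,A,B)$ such that $|A\cap C|\ge|C|/\Delta$ and $|B\cap C|\ge|C|/\Delta$.*

*Proof.* Put $L=2w^3$. Choose a box $X$ that maximizes $|C\cap X|\,L^{\operatorname{rank}X}$, and let $M=|C\cap X|$. Since $V$ is a box of rank $0$, we have $M\ge|C|L^{-3t}>1$. In particular, at least one of the numbers $l,l_1,l_2$ is less than $t$.

A *slice* is a subset of $X$ given by one of the following equations, where $\mu,\nu\in\mathbb Z_p$:

$$\xi=\nu\ \ (\text{if } l<t),\qquad\eta_i=\nu\ \ (\text{if } l_i<t),\qquad\eta_i=\mu\xi+\nu\ \ (\text{if } i\in I(X)).$$

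Every slice is a union of cells. It is also a box of rank $\operatorname{rank}X+1$. This is immediate for the first two kinds. For the third kind, the congruence for $y_i$ in the description of $X$ is replaced by

$$y_i\equiv a_ix+c_i+\mu p^{l_i-l}(x-x_0)+\nu p^{l_i}\pmod{p^{l_i+1}}.$$

By the choice of $X$, every slice contains at most $M/L$ points of $C$.

Call a cell *heavy* if it contains at least $M/(2p^3)$ points of $C$. There are at most $p^3$ cells, so the cells that are not heavy contain fewer than $M/2$ points of $C$ in total.

We choose $w$ heavy cells one by one. Suppose that $j<w$ cells have been chosen. Forbid all slices of the first two kinds that contain a chosen cell. For each $i\in I(X)$, also forbid every slice $\eta_i=\mu\xi+\nu$ that contains a chosen cell and in which $\mu$ is the $i$-slope of two chosen cells. At most $3j+2j\binom j2\le w^3$ slices are forbidden, and together they contain at most $M/2$ points of $C$. Hence some heavy cell lies outside all forbidden slices. We choose it as the next cell.

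The chosen cells have pairwise different digits $\xi$ if $l<t$, and pairwise different digits $\eta_i$ if $l_i<t$. In particular, the cells are different. For $i\in I(X)$, their $i$-slopes are also pairwise different. Indeed, a slope between the new cell and an old cell cannot equal an old slope, because the corresponding slice is forbidden. If the new cell had the same slope with two old cells, this would also be the slope between those two cells, which has just been excluded.

If $I(X)$ is empty, any two chosen cells give a cut. Otherwise, Lemma 3 with $I=I(X)$ provides two chosen cells that give a cut. Each of them contains at least $M/(2p^3)\ge|C|/\Delta$ points of $C$. □

Let $K_i$ be the set of integers from $\{0,\dots,q-1\}$ all of whose $t$ digits in base $p$ belong to $S_i$. A *plane of type* $i\in\{1,2\}$ is a set

$$\Pi=\{z\in V:\ y_i\equiv ax+c\ (\mathrm{mod}\ q)\},\qquad a\in K_i,\ c\in\mathbb Z_q .$$

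For each $a\in K_i$, a given point lies in exactly one such plane.

A plane *crosses* a cut $(X,A,B)$ if it intersects both $A$ and $B$. The *weight* of this cut is $p^{l-t}$ if $l_1=t$ or $l_2=t$, and $0$ otherwise.

**Lemma 5.** *Let $(X,A,B)$ be a cut of weight $\omega$, and let $z\in V$.*

*(a) For each $i$, the fraction of the planes of type $i$ through $z$ that cross the cut is at most $2^t\omega$.*

*(b) If $\omega>0$, then there is a type $i$ such that every plane of this type contains at most $1/\omega$ points of $X$.*

*Proof.* (a) Suppose that the plane $y_i\equiv ax+c$ contains a point of $A$ and a point of $B$. We mark the coordinates and digits of the second point with primes. If $l<t$, then $x-x'=p^lu$, where $u\equiv\xi-\xi'\not\equiv0\pmod p$.

First let $l_i<t$. Subtracting the congruences for the two points gives

$$(a-a_i)(x-x')\equiv(\eta_i-\eta_i')p^{l_i}\pmod{p^{l_i+1}} .$$

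If $l>l_i$, then the left side is divisible by $p^{l_i+1}$, which contradicts $\eta_i\ne\eta_i'$. If $l\le l_i$, then $i\in I(X)$. Dividing by $p^l$ and multiplying by the inverse of $u$, we obtain

$$a\equiv a_i+\mu p^{l_i-l}\pmod{p^{l_i-l+1}},$$

where $\mu$ is the $i$-slope of $A$ and $B$. By (5), $\mu$ is a digit of $a$. This is impossible, since $\mu\notin S_i$. Thus no plane of type $i$ crosses the cut when $l_i<t$.

Now let $l_i=t$, so that $\omega=p^{l-t}$. If $l=t$, there is nothing to prove. If $l<t$, then $(a-a_i)p^lu\equiv0\pmod{p^t}$, and so $a\equiv a_i\pmod{p^{t-l}}$. This fixes $t-l$ digits of $a$. The fraction of such numbers in $K_i$ is at most $|S_i|^{l-t}\le(2/p)^{t-l}\le2^t\omega$.

(b) Choose $j$ with $l_j=t$, and let $i=3-j$. On the intersection of $X$ with a plane of type $i$, both $y_1$ and $y_2$ are determined by $x$. The coordinate $x$ takes at most $p^{t-l}=1/\omega$ values there. □

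We can now define $\mathcal U_{p,t}$. It has an attribute $f_z$ for every point $z\in V$ and an attribute $g_\theta$ for every cut $\theta$. There are at most $(t+1)^3q^5p^6=q^{O(1)}$ cuts.

For each $z\in V$, it contains a table $U_z$ with two rows, labeled with the decisions $1$ and $2$, and with the following columns:

- the column $f_z$, with entry $0$ in the first row and $1$ in the second;
- for each cut $\theta=(X,A,B)$ with $z\in A\cup B$, the column $g_\theta$, in which both entries are $0$ if $z\in A$, and both are $1$ if $z\in B$.

Thus $R(\mathcal U_{p,t})=q^3$.

*Proof (of Theorem 2).* (a) Let $\beta$ be a word, and let $C$ be the set of points $z$ for which $U_z\beta$ still has both rows. Then $R(\mathcal U_{p,t}\beta)=|C|$.

If $|C|>\Delta$, take the cut $\theta=(X,A,B)$ from Lemma 4. Every value of $g_\theta$ empties all tables $U_z$ with $z\in A$ or all tables $U_z$ with $z\in B$. If $0<|C|\le\Delta$, take $z\in C$. Every value of $f_z$ makes $U_z$ degenerate. In both cases $R$ decreases by at least $|C|/\Delta$, and Lemma 2 gives the bound.

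(b) Let $(\Gamma_z)_{z\in V}$ be an $\alpha$-forest, where $\alpha<1/(4q)$. Put $\omega(f_z)=1$, and let $\omega(g_\theta)$ be the weight of the cut $\theta$.

Run $\Gamma_z$ on the first row of $U_z$. The *list* of $z$ consists of the different attributes computed in this run, in the order of their first appearance. Call $z$ *short* if the total weight of its list is less than $2^{-t-1}$, and *long* otherwise.

For a plane $\Pi$, define an input $\bar\sigma_\Pi$ as follows. All attributes $f_z$ are $0$. For $\theta=(X,A,B)$, the attribute $g_\theta$ is $0$ if $\Pi$ intersects $A$, and $1$ otherwise. If $z\in\Pi$, then $\bar\sigma_\Pi$ agrees with the first row of $U_z$ in the column $f_z$ and in every column $g_\theta$ such that $\Pi$ does not cross $\theta$.

Choose $\Pi$ at random: first a uniform type $i$, and then uniform $a\in K_i$ and $c\in\mathbb Z_q$. For fixed $z$ and $i$, the plane has type $i$ and contains $z$ with probability $1/(2q)$. Given this event, it is uniform among the planes of type $i$ through $z$. By Lemma 5(a) and the union bound, a family of cuts of total weight less than $2^{-t-1}$ then contains a crossed cut with probability at most $1/2$. We obtain the following fact.

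> (∗) Suppose that an initial segment of the list of $z$ has total weight less than $2^{-t-1}$, and let $i\in\{1,2\}$. With probability at least $1/(4q)$, the plane $\Pi$ has type $i$, contains $z$, and $\bar\sigma_\Pi$ agrees with the first row of $U_z$ on this segment.

We first show that fewer than half of the points are short. The list of a short point $z$ does not contain $f_z$. Apply (∗) to the whole list and to both types. With probability at least $1/(2q)$, the tree $\Gamma_z$ follows the same path on $\bar\sigma_\Pi$ as on the first row, and so it deletes neither row of $U_z$. If at least $q^3/2$ points were short, the expectation of $\sum_zR(U_z\beta_z(\bar\sigma_\Pi))$ would be at least $q^2/4>\alpha q^3$. This contradicts the definition of an $\alpha$-forest.

It remains to count the attributes computed for the long points. For an attribute $g$, let $n_g(\Pi)$ be the number of points $z\in\Pi$ with $g\in At(U_z)$. Put

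$$Y=\sum_{z\in\Pi}\ \sum_{g}\frac1{n_g(\Pi)},$$

where the inner sum is over the different attributes that $\Gamma_z$ computes on $\bar\sigma_\Pi$. Since $\Gamma_z$ uses only attributes from $At(U_z)$, each attribute contributes at most $1$ to $Y$. Hence $Y$ is at most the cost of the forest.

Let $z$ be long. Take the shortest initial segment of its list whose total weight is at least $2^{-t-1}$, and let $g$ be an attribute of positive weight in this segment. There is a type $i$ such that $n_g(\Pi)\le1/\omega(g)$ for all planes of type $i$. For $g=g_\theta$ this follows from Lemma 5(b), and for $g=f_z$ either type will do.

The attributes that precede $g$ in the list have total weight less than $2^{-t-1}$. By (∗), with probability at least $1/(4q)$, the plane has type $i$, contains $z$, and $\Gamma_z$ computes $g$ on $\bar\sigma_\Pi$. So the pair $(z,g)$ contributes at least $\omega(g)/(4q)$ to the expectation of $Y$. Summing over the attributes of the segment and over the long points, we obtain

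$$\mathbb E\,Y\ \ge\ \frac{q^3}{2}\cdot\frac{2^{-t-1}}{4q}\ =\ \frac{q^2}{2^{t+4}} .\qquad\square$$

## 6 Conclusions

We compared a shared decision tree with separate trees that use only their own attributes and reuse computed values. For distributed tables with $N$ rows, the largest ratio of their worst-case costs is $N^{2/3-o(1)}$, and a greedy algorithm achieves a ratio of at most $5N^{2/3}$ in polynomial time. For approximate trees, the logarithmic dependence on $1/\alpha$ is replaced by a quadratic one, and the exponent $2$ is optimal.

Some questions remain. The shared trees in Corollary 2 are only shown to have depth $\exp(O(\sqrt{\ln N\ln\ln N}))$. For shared trees of logarithmic depth, Example 1 gives exponents that approach $1/2$ as $k$ grows, and we do not know whether $2/3$ can be approached. Our lower bound also does not apply to trees that may compute attributes of other tables. It would be interesting to find the gap when this is allowed but each tree must have polynomial size.
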